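# A Darmois–Skitovich theorem for time-changed Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lévy process $L$ in $\mathbb R^d$, $d\ge2$, is observed at an independent random time $T$ with mean one and otherwise unknown law. If the coordinates of $L$ are independent, the law of $L_T$ is known to determine the laws of $L$ and $T$. We ask whether it also reveals in which coordinates the components are independent. We prove that both laws are identified among all Lévy processes that have no deterministic linear combination and jump along $d$ unknown, linearly independent lines. The drift and the Brownian covariance are arbitrary, and $L$ need not have any moments. Identification also holds among processes that jump along finitely many lines, have a first moment and locally square integrable Lévy densities, and have infinite activity on at least two lines. The analogous statement for random walks is false. Finally, we consider invertible mixtures of independent sources, at most one of them Gaussian. Under moment bounds of order $p>2$ and a mixing condition on the clock, a minimum distance estimate recovers the mixing matrix at the rate $n^{-1/2}$.

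## 1. Introduction

Running a Lévy process on a random clock is a standard way of modelling financial returns [see Clark (1973) and Carr et al. (2003)]. For low-frequency observations and a deterministic clock, the characteristics of the process can be estimated from the empirical characteristic function [Neumann and Reiß (2009)]. An unknown clock creates a difficulty that no amount of data removes. Since a subordinated Lévy process is again a Lévy process, the same observations may be explained by different processes running on different clocks.

Belomestny (2011) showed that the ambiguity disappears if the observed coordinates of the Lévy process are independent. His argument compares partial derivatives of the characteristic function along the coordinate axes, so these axes must be known. His Remark 3.1 bounds the bias caused by correlated Brownian parts. Belomestny and Trabs (2018) need a nondiagonal diffusion matrix, and for this reason assume in their main results that the law of the clock is known.

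The observed coordinates are seldom the independent ones. A more natural model is
$$Y_t=A\,X_{\mathcal T(t)},\tag{1.1}$$
where $X$ has independent components, $\mathcal T$ is an independent clock and the matrix $A$ is unknown. Can $A$, the sources and the clock be recovered together?

Without the clock, this is independent component analysis. The theorem of Darmois (1953) and Skitovich (1953) identifies an invertible $A$ as soon as at most one source is Gaussian [Comon (1994)]. Extensions to more sources than coordinates can be found in Kagan, Linnik and Rao (1973) and Eriksson and Koivunen (2004). These results rest on the additivity of the logarithm of the characteristic function, which a common clock destroys.

Sources with a common random scale were considered by Hyvärinen, Hoyer and Inki (2001). The closest identification results we know of are those of Mesters and Zwiernik (2024), who use zero restrictions on moment or cumulant tensors. Their results apply to (1.1) for centred sources with finite moments of order three or more, under genericity conditions on these moments. They do not concern the clock.

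In this paper we answer the question without centring, genericity or moment conditions on the sources. We also allow an arbitrary correlated Brownian part and, under regularity conditions, more sources than coordinates. The starting point is that two characteristic exponents explaining the same data must have parallel gradients. In real space, this is a balance between pairs of jumps, one taken from each Lévy measure. In the plane, the balance yields eight strict inequalities, one for each sector between the jump directions, and their product is contradictory. Positivity of the Lévy measures is essential, because the underlying functional equation does have nontrivial solutions.

Section 2 describes the model and states the identification results. The estimate is defined in Section 3, and its rate of convergence is given in Section 4. Section 5 contains the proofs, which use four lemmas collected in Section 6.

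## 2. Main setup

### 2.1. Time-changed Lévy processes

Let $L$ be a Lévy process in $\mathbb R^d$, $d\ge2$, with characteristic exponent
$$\psi(\xi)=\mathrm i\mu\cdot\xi-\tfrac12\xi^\top\Sigma\xi+\int\big(e^{\mathrm i\xi\cdot y}-1-\mathrm i\xi\cdot y\,\mathbf 1_{\{|y|\le1\}}\big)\nu(dy).$$
We call $L$ *full* if $\xi\cdot L_1$ is nonconstant for every $\xi\neq0$. A *line* always passes through the origin, and a set is *charged* if it has positive Lévy measure.

Let $\mathcal T$ be a nondecreasing process, independent of $L$, with $\mathcal T(0)=0$ and strictly stationary increments. Put $Y_t=L_{\mathcal T(t)}$ and $T=\mathcal T(1)$. We always assume $\mathbb P(T>0)>0$. The increments $Z_j=Y_j-Y_{j-1}$ have the characteristic function
$$\phi(\xi)=G(\psi(\xi)),\qquad G(z)=\mathrm E\,e^{zT},\quad\operatorname{Re}z\le0.\tag{2.1}$$

### 2.2. Statistical problem

We observe $Z_1,\dots,Z_n$ and wish to recover the laws of $L$ and $T$, including the directions in which $L$ jumps. For identification we use only the marginal law of $Z_1$. So let $(\widetilde L,\widetilde T)$ be a second pair, with all associated objects marked by a tilde, and suppose that
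$$L_T\overset{d}{=}\widetilde L_{\widetilde T}.\tag{2.2}$$
Since time can be rescaled, we shall normalize the clocks to have mean one.

### 2.3. Specification analysis

We consider three classes of Lévy processes. None of them restricts the drift or the matrix $\Sigma$ beyond fullness.

* **(ALS)** $L$ is full, and $\nu$ is concentrated on $d$ linearly independent lines.
* **(ALF)** $\mathrm E|L_1|<\infty$, and $\nu$ is concentrated on finitely many lines. On each line, $\nu$ has a density that is locally square integrable away from the origin. At least two lines have infinite mass.
* **(ALH)** $L$ is full, and $\nu$ is concentrated on the union of a line and a hyperplane through the origin.

The lines, their number in (ALF), and the hyperplane may differ between $L$ and $\widetilde L$.

**Theorem 2.1.** *Suppose that $L$ and $\widetilde L$ satisfy* (ALS) *and $\mathrm ET=\mathrm E\widetilde T=1$. Then* (2.2) *implies $T\overset d=\widetilde T$ and $\psi=\widetilde\psi$.*

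**Corollary 2.2.** *Let $X$ and $\widetilde X$ be Lévy processes with $d$ independent, nondeterministic components. Let $A$ and $\widetilde A$ be invertible, and let $\mathrm ET=\mathrm E\widetilde T=1$. Suppose that at most one component of $X$ is Gaussian and that $AX_T\overset d=\widetilde A\widetilde X_{\widetilde T}$. Then $A$ and $\widetilde A$ agree up to the order and scaling of their columns.*

**Theorem 2.3.** *Suppose that $L$ and $\widetilde L$ satisfy* (ALF) *and $\mathrm ET=\mathrm E\widetilde T=1$. Then* (2.2) *implies $T\overset d=\widetilde T$ and $\psi=\widetilde\psi$. In particular, the number and the directions of the jump factors are identified.*

To identify the clock alone, one jump direction separated from the others is enough, and no moments are needed at all.

**Theorem 2.4.** *Suppose that $L$ and $\widetilde L$ satisfy* (ALH)*. Then* (2.2) *implies $T\overset d=c\widetilde T$ for some $c>0$.*

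**Discussion.** The condition in Corollary 2.2 is necessary, because two standardized Brownian components can be rotated. Theorem 2.1 also shows that correlated Brownian parts do not harm identification. The next two examples show that the result follows neither from the form of (2.1) nor from the independence of the sources alone.

**Example 2.5.** Let $\psi(u,v)=-\log\cosh u-\log\cosh v$, the exponent of two independent hyperbolic secant processes. Then
$$2e^{-\psi(u,v)}=\cosh(u+v)+\cosh(u-v).$$
For every clock, $\phi$ is therefore an additive function composed with a link, as in Horowitz and Mammen (2007), both in the coordinates $(u,v)$ and in the coordinates $(u+v,u-v)$. Identities of this kind are familiar from functional separation of variables [see, e.g., Miller and Rubel (1993)].

**Example 2.6.** Let $S$ be a planar random walk whose coordinates are independent simple symmetric walks, and let $N$ be an independent Poisson variable with mean one. The characteristic function of $S_N$ is
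$$e^{\cos u\cos v-1}=e^{(\cos(u+v)-1)/2}\,e^{(\cos(u-v)-1)/2}.$$
Thus $S_N$ is also a single step of a random walk with independent non-Gaussian components along the diagonals. Both clocks have mean one and all moments are finite, but the clocks and the directions differ.

## 3. Estimation

### 3.1. Main ideas

We now turn to model (1.1) with invertible $A$. One might search for coordinates in which the ratios $\partial_k\phi/\partial_l\phi$ factorize, as they do in Belomestny (2011). By Example 2.5, such a search can return the wrong axes. We therefore fit $\phi$ within the Lévy class, following the minimum distance idea of Neumann and Reiß (2009).

Fix $p>2$ and $\Lambda>1$. Let $\Theta$ consist of all $\theta=(A,\psi_1,\dots,\psi_d,\pi)$ with the following properties. The columns $a_k$ of $A$ have unit length, $\psi_k$ is the exponent of a real Lévy process $X^k$, $\pi$ is the law of $T$, and
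$$|\det A|\ge\Lambda^{-1},\quad\operatorname{Var}X^k_1\ge\Lambda^{-1},\quad\mathrm E|X_1^k|^p\le\Lambda,\quad\mathrm ET=1,\quad\mathrm ET^p\le\Lambda.$$
Write $\phi_\theta(\xi)=G\big(\sum_k\psi_k(a_k\cdot\xi)\big)$ and
$$\|f\|^2=\int_{\mathbb R^d}\big(|f|^2+|\nabla f|^2\big)e^{-|\xi|^2}d\xi.$$

### 3.2. Algorithm

*Step 1.* Compute $\widehat\phi(\xi)=n^{-1}\sum_{j=1}^ne^{\mathrm i\xi\cdot Z_j}$.

*Step 2.* Choose a measurable $\widehat\theta\in\Theta$ such that
$$\|\widehat\phi-\phi_{\widehat\theta}\|\le\inf_{\theta'\in\Theta}\|\widehat\phi-\phi_{\theta'}\|+n^{-1}.$$
Such a choice exists because $\{\phi_{\theta'}:\theta'\in\Theta\}$ is separable.

*Step 3.* Read off the matrix $\widehat A$, the law of $\widehat L=\widehat A\widehat X$ and the law $\widehat\pi$ of the clock.

## 4. Asymptotic analysis

### 4.1. Assumptions

* **(AP)** The true parameter $\theta$ belongs to $\Theta$.
* **(AT)** The sequence $\mathcal T(j)-\mathcal T(j-1)$ is $\alpha$-mixing, with $\sum_j\alpha_T(j)^{1-2/p}<\infty$.

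The loss is $\varrho(A',A)=\min_J|A'J-A|$, where $J$ runs over the signed permutation matrices.

### 4.2. Rates of convergence

**Theorem 4.1.** *Assume* (AP) *and* (AT)*.*

(i) *The law of $\widehat L_1$ and $\widehat\pi$ converge weakly, in probability, to the laws of $L_1$ and $T$.*

(ii) *If at most one source is Gaussian, then $\mathrm E\,\varrho^2(\widehat A,A)\le C/n$, where $C$ depends on $\theta$, $p$, $\Lambda$ and the mixing coefficients.*

### 4.3. Discussion

The directions are thus estimated at the parametric rate, although the clock and the sources are infinite-dimensional nuisance parameters. No condition on the decay of $G$ is needed.

The constant in (ii) is not claimed to be uniform in $\theta$. We do not study the numerical implementation of Step 2, or rates for the Lévy densities. We also do not know whether Theorem 2.3 remains true for arbitrary Lévy measures on finitely many lines.

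## 5. Proofs of the main results

In the plane we write $x\wedge y=x_1y_2-x_2y_1$ and $\xi=(u,v)$.

If $L$ is full, then $\{\operatorname{Re}\psi=0\}$ is a closed subgroup containing no line, so it is discrete. In particular, $\psi$ takes uncountably many values on every segment through the origin. The function $G$ is holomorphic and nonconstant on $\{\operatorname{Re}z<0\}$, so its level sets and its set of critical points are countable there. We use these facts without further comment.

### 5.1. The planar case

**Proposition 5.1.** *Let $L$ and $\widetilde L$ be full planar Lévy processes with finite first moments. Suppose that each Lévy measure is concentrated on at most two lines and that* (2.2) *holds. Then $\widetilde\psi=c\psi$ for some $c>0$.*

*Proof.* Call an open ray from the origin *red* if $\nu$ charges it, and *blue* if $\widetilde\nu$ charges it. A ray may have both colours.

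For a red ray $r$ and a blue ray $r'$ that are not collinear, let $M_{r,r'}$ be the image of the measure $|y\wedge y'|\,\nu|_r(dy)\,\widetilde\nu|_{r'}(dy')$ under $(y,y')\mapsto y+y'$. This is a nonzero measure on the open convex cone between $r$ and $r'$. The *orientation* of the pair is the sign of $y\wedge y'$.

Let $S$ be an open sector containing no charged ray. All the measures $M_{r,r'}$ are locally finite on $S$. Applying (6.2) to $f\in C_c^\infty(S)$ gives
$$\sum_{\text{positive pairs}}M_{r,r'}=\sum_{\text{negative pairs}}M_{r,r'}\qquad\text{on }S.\tag{5.1}$$
This has the following consequence.

> (C) If the cone between a red ray and a noncollinear blue ray contains no charged ray, then it is contained in the cone of a pair with the opposite orientation.

*Step 1: possible configurations.* Suppose that a noncollinear red–blue pair exists, and choose such a pair $(r,r')$ with the smallest angle. Its cone contains no charged ray. After a reflection, we may assume that the pair is positive. By (C), there are a blue ray $r_-$ and a red ray $r_+$ that span an angle smaller than $\pi$ and satisfy $r_-\le r<r'\le r_+$ in counterclockwise order.

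Suppose that $r_-=r$ and $r_+\ne r'$. The red lines are then those of $r$ and $r_+$, and the blue lines are those of $r$ and $r'$. The cone between $r'$ and $r_+$ contains no charged ray. A pair of opposite orientation covering it would need a red ray at or before $r$ and a blue ray at or after $-r$. Its angle would be at least $\pi$, which contradicts (C). The case $r_-\neq r$, $r_+=r'$ is symmetric.

Hence either $r_-<r<r'<r_+$, or $\nu$ and $\widetilde\nu$ charge the same two lines.

*Step 2: the first alternative is impossible.* In this case there are four distinct lines of alternating colours. Let $r_j$, $j\in\mathbb Z/8$, be the unit vectors on these lines in counterclockwise order, so that $r_{j+4}=-r_j$. Let $m_j$ be the relevant Lévy measure on the ray of $r_j$, parametrized by length.

Let $S_j$ be the sector between $r_j$ and $r_{j+1}$. The only pair of rays that covers $S_j$ with orientation opposite to that of $(j,j+1)$ is $(j-1,j+2)$. By (5.1), in obvious notation,
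$$M_{j,j+1}\le M_{j-1,j+2}\qquad\text{on }S_j.\tag{5.2}$$
So if $m_j$ and $m_{j+1}$ are nonzero, then so are $m_{j-1}$ and $m_{j+2}$. By induction, all eight measures are nonzero.

Put $\omega_j=r_j\wedge r_{j+1}>0$. Then $\omega_{j+4}=\omega_j$ and $r_{j-1}\wedge r_{j+2}=\omega_{j+2}$. Write a point of $S_j$ as
$$z=sr_j+tr_{j+1}=s'r_{j-1}+t'r_{j+2},$$
where all coefficients are positive. Computing $r_{j-1}\wedge z$ and $z\wedge r_{j+2}$ in both ways gives
$$s\,\omega_{j-1}<t'\omega_{j+2},\qquad t\,\omega_{j+1}<s'\omega_{j-2}.\tag{5.3}$$
Let $g(x)=x/(1+x)$, and define
$$\alpha_j=\int s\,g(s\omega_{j-1})\,m_j(ds),\qquad\beta_j=\int s\,g(s\omega_j)\,m_j(ds).$$
These numbers are positive, and they are finite because first moments exist.

Integrate the function $z\mapsto g(s\omega_{j-1})\,g(t\omega_{j+1})$ over $S_j$ against both sides of (5.2). Since $g$ is strictly increasing, (5.3) yields
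$$\omega_j\,\alpha_j\,\beta_{j+1}<\omega_{j+2}\,\alpha_{j-1}\,\beta_{j+2}.$$
The products of the two sides over $j\in\mathbb Z/8$ are equal, a contradiction.

*Step 3: two common lines.* Take these lines as the coordinate axes, and let $\nu_1,\nu_2$ be the restrictions of $\nu$ to them. Applying (5.1) to the four quadrants gives $\nu_1\otimes\widetilde\nu_2=\widetilde\nu_1\otimes\nu_2$. All four factors are nonzero, so $\widetilde\nu=c\nu$ for some $c>0$. Consequently,
$$\widetilde\psi-c\psi=\mathrm i\vartheta\cdot\xi-\tfrac12\xi^\top K\xi,\qquad K=\widetilde\Sigma-c\Sigma,$$
for some $\vartheta\in\mathbb R^2$.

Write $\psi=\psi_1(u)+\psi_2(v)-\Sigma_{12}uv$, and put $P=\psi_1'$ and $Q=\psi_2'$. Identity (6.1) becomes
$$(P(u)-\Sigma_{12}v)(\mathrm i\vartheta_2-K_{12}u-K_{22}v)=(Q(v)-\Sigma_{12}u)(\mathrm i\vartheta_1-K_{11}u-K_{12}v).\tag{5.4}$$
Taking a difference in each variable, we obtain
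$$K_{22}\,(P(u)-P(u'))(v-v')=K_{11}\,(Q(v)-Q(v'))(u-u').$$
Neither $P$ nor $Q$ is affine, since $\nu_1,\nu_2\ne0$. Hence $K_{11}=K_{22}=0$.

Now set $v=0$ in (5.4), divide by $u^2$ and let $u\to\infty$. Since $P(u)/u\to-\Sigma_{11}$, we get $K_{12}\Sigma_{11}=0$. If $\Sigma_{11}=0$, then also $\widetilde\Sigma_{11}=0$, and positive semidefiniteness forces $\Sigma_{12}=\widetilde\Sigma_{12}=0$. In either case $K=0$. The last assertion of Lemma 6.3 gives $\widetilde\psi=c\psi$.

*Step 4: no noncollinear red–blue pair.* Suppose first that $\widetilde\nu=0$ and that $\nu$ charges two lines. The argument of Step 3 with $c=0$ gives $\widetilde\Sigma_{11}=\widetilde\Sigma_{22}=0$, so $\widetilde L$ is not full. The symmetric case is excluded in the same way.

It remains to treat the case where both Lévy measures are concentrated on the first axis. Fullness gives $\Sigma_{22},\widetilde\Sigma_{22}>0$. With $c=\widetilde\Sigma_{22}/\Sigma_{22}$, we can write $\widetilde\psi-c\psi=\delta(u)+\mathrm i\vartheta v-\kappa uv$. Then (6.1) reads
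$$(P(u)-\Sigma_{12}v)(\mathrm i\vartheta-\kappa u)=\big(\mathrm i\,\mathrm EL^2_1-\Sigma_{12}u-\Sigma_{22}v\big)(\delta'(u)-\kappa v),$$
where $L^2$ is the second coordinate of $L$. The coefficient of $v^2$ gives $\kappa=0$, and the coefficient of $v$ shows that $\delta'$ is constant. Lemma 6.3 again completes the proof. ∎

### 5.2. Proof of Theorem 2.4

Choose a plane containing the normals of both hyperplanes, and project both processes orthogonally onto it. Each hyperplane is mapped into a line. The projected processes are therefore full, satisfy (2.2), and jump along at most two lines each. So we may assume that $d=2$.

If both processes have first moments, Proposition 5.1 gives $G(z)=\widetilde G(cz)$ on the range of $\psi$, and Lemma 6.1 applies. It suffices to show that first moments exist unless the conclusion already holds. The idea of extracting regularity from the equation itself is common in the theory of functional equations [see Járai (2005)].

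Put $m=\nu+\widetilde\nu$ and $\tau(R)=m(|y|>R)$, and let
$$\eta(h)=h+\int_{|y|>1}\min(1,h|y|)\,m(dy).$$
The function $\eta$ is increasing and tends to zero as $h\to0$. On bounded sets, the increments of $\psi$ over distances $O(h)$ are $O(\eta(h))$.

Fix a line $\ell$ charged by $m$. The function $\phi$ takes uncountably many values on $\ell^\perp$. Only countably many of these values come from points at which one of the following holds:

* $\operatorname{Re}\psi$ or $\operatorname{Re}\widetilde\psi$ vanishes;
* $\phi$ equals a critical value of $G$ or $\widetilde G$;
* the restriction of $\psi$ to $\ell^\perp$ is locally constant.

Choose $\xi_0\in\ell^\perp$ with none of these properties. Near $\xi_0$ we have $\widetilde\psi=F(\psi)$, where $F=\widetilde G^{-1}\circ G$ is holomorphic and $F'\neq0$. If $F(z)=cz+\beta$ with $c>0$, then Lemma 6.1 proves the theorem. Assume that this is not the case.

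Take $D_h$ and $I(h)$ from Lemma 6.2, applied to the lines charged by $m$, and define $\widetilde I(h)$ likewise. For $\xi\in\ell^\perp$ near $\xi_0$, expand $F$ to first order at $\psi(\xi)$ and apply $D_h$. This gives
$$\widetilde I(h)-F'(\psi(\xi))\,I(h)=O(\eta(h)^2),\qquad h\to0.$$
The quantities $I(h)$ and $\widetilde I(h)$ are nonnegative and do not depend on $\xi$. If $F'$ is nonconstant, then $F'(\psi(\xi))$ takes at least two values, by the choice of $\xi_0$. If $F'$ is constant, its value lies outside $[0,\infty)$. In both cases $I(h)+\widetilde I(h)=O(\eta(h)^2)$.

Using Lemma 6.2 and summing over the lines, we obtain $\tau(R)\le C\eta(1/R)^2$ for large $R$. The function
$$U(R)=R\,\eta(1/R)=1+\tau(1)+\int_1^R\tau(r)\,dr$$
thus satisfies $U'\le CU^2/R^2$ almost everywhere for large $R$, and $U(R)=o(R)$. If $U$ were unbounded, we would have
$$\frac1{U(R)}=\int_R^\infty\frac{U'}{U^2}\,dr\le\frac CR,$$
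contradicting $U(R)=o(R)$. Hence $\int_1^\infty\tau<\infty$, and both first moments are finite. ∎

### 5.3. Proofs of Theorem 2.1 and Corollary 2.2

Since (ALS) implies (ALH), Theorem 2.4 and the normalization give $G=\widetilde G$. The function $G$ is continuously differentiable on the closed half-plane, with $G'(0)=1$. It is therefore injective on a half-disc around the origin. It follows that $\delta=\widetilde\psi-\psi$ vanishes near the origin.

By Lemma 6.2 with $\xi=0$, a line is charged by $\nu$ if and only if it is charged by $\widetilde\nu$. These lines are linearly independent, so we may take them to be coordinate axes. Then $\delta$ is a sum of functions $\delta_k(\xi_k)$ with $\delta_k(0)=0$ and of multiples of $\xi_k\xi_l$, $k\ne l$. Since $\delta$ vanishes near the origin, the mixed terms are absent and each $\delta_k$ vanishes near zero.

Fix $k\neq l$ and $u\in\mathbb R$, and put $z(v)=\psi(ue_k+ve_l)$. For small $v$,
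$$G\big(z(v)+\delta_k(u)\big)=G(z(v)).$$
The function $z$ is not constant near zero, because $z(v)+z(-v)-2z(0)=2\operatorname{Re}\psi(ve_l)$. Lemma 6.1 gives $e^{t\delta_k(u)}=1$ for any fixed $t>0$ in the support of $T$. Thus the continuous function $\delta_k$ takes values in a discrete set, and so it vanishes identically. This proves Theorem 2.1.

For Corollary 2.2, Theorem 2.1 shows that $AX$ and $\widetilde A\widetilde X$ have the same triplet. The charged lines are exactly the lines spanned by the columns belonging to non-Gaussian sources. If there are $d$ of them, we are done. If there are $d-1$, let $\zeta\neq0$ be orthogonal to all of them. In both representations, $\Sigma\zeta$ is then a nonzero multiple of the remaining column. ∎

### 5.4. Proof of Theorem 2.3

Consider the planes onto which the finitely many charged lines project as distinct lines. The union of these planes is dense in $\mathbb R^d$. Each such projection preserves (ALF) and yields full processes. It suffices to show that $\widetilde\psi=c\psi$ with $c>0$ when $d=2$. Indeed, Lemma 6.1 then gives $T\overset d=c\widetilde T$, so $c=1$ on each plane, and continuity finishes the proof.

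*Step 1: proportionality on each line.* Let $\ell$ be charged by $m=\nu+\widetilde\nu$. Choose orthogonal coordinates $y=(x,w)$ in which $\ell=\{w=0\}$. Put
$$E(R)=-\operatorname{Re}\psi(0,R)=\tfrac12\Sigma_{22}R^2+\int(1-\cos Rw)\,\nu(dy),$$
and define $\widetilde E$ likewise.

Let $k\in C_c^\infty(\mathbb R\setminus\{0\})$ be real, and write $\langle\nu,k\rangle=\int_\ell xk(x)\,\nu(dx)$. Let $\chi\in C_c^\infty(\mathbb R)$ equal one near zero. Choose its support so small that every point $(x,w)$ of another charged line with $w\in\operatorname{supp}\chi$ satisfies $|x|\le\frac12\operatorname{dist}(0,\operatorname{supp}k)$. We apply (6.2) to
$$f(x,w)=k(x)\,\chi(w)\,\frac{1-\cos Rw}{w}.$$

The pairs with $y\in\ell$ and $y'\notin\ell$, together with the term containing $\widetilde\Sigma$, contribute
$$\tfrac12\widetilde\Sigma_{22}R^2\langle\nu,k\rangle+\int(1-\cos Rw')\Big[\chi(w')\int_\ell x\,k(x+x')\,\nu(dx)\Big]\widetilde\nu(dy').$$
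On the other lines, the expression in square brackets is bounded and tends to $\langle\nu,k\rangle$ as $y'\to0$. For every $\varepsilon>0$, this contribution therefore differs from $\langle\nu,k\rangle\widetilde E(R)$ by at most $\varepsilon\widetilde E(R)+C_\varepsilon$. The pairs with $y\notin\ell$ and $y'\in\ell$, together with the term containing $\Sigma$, contribute $-\langle\widetilde\nu,k\rangle E(R)$, with an analogous error.

In the remaining terms, $y=sa$ and $y'=ta'$ lie on two distinct lines other than $\ell$. Each such term has the form
$$\int_0^R\iint g(s,t)\,n(s)\,\widetilde n(t)\sin\big(v(sa_2+ta_2')\big)\,ds\,dt\,dv,\qquad a_2a_2'\neq0.$$
Here $g$ is smooth, does not depend on $R$, and has compact support in $\{st\neq0\}$. The Lévy densities $n,\widetilde n$ may thus be replaced by compactly supported $L^2$ functions. Write $g$ as an absolutely convergent Fourier integral, and apply the Cauchy–Schwarz inequality in $v$ and Plancherel's identity. This bounds the term by $C\|\widehat g\|_1\|n\|_2\|\widetilde n\|_2$, uniformly in $R$.

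Altogether,
$$\big|\langle\nu,k\rangle\widetilde E(R)-\langle\widetilde\nu,k\rangle E(R)\big|\le\varepsilon\big(E(R)+\widetilde E(R)\big)+C_\varepsilon.\tag{5.5}$$
Let $H_\ell(R)$ and $\widetilde H_\ell(R)$ be the averages of $E+\widetilde E$ and of $\widetilde E$ over $(0,R)$. The average of $1-\cos(rw)$ over $0<r<R$ is comparable to $\min(1,R^2w^2)$. Since $m$ has infinite mass outside $\ell$, we have $H_\ell(R)\to\infty$. Averaging (5.5) gives
$$\frac{\widetilde H_\ell(R)}{H_\ell(R)}\,\langle m,k\rangle\to\langle\widetilde\nu,k\rangle\qquad\text{for every }k.$$
Hence $\widetilde H_\ell/H_\ell$ converges to some $t_\ell\in[0,1]$, and $\widetilde\nu=t_\ell\,m$ on $\ell$.

*Step 2: the constants coincide.* Put $V=\Sigma+\widetilde\Sigma$, and suppose first that $V\neq0$. Since $\nabla\psi(\lambda\xi)/\lambda\to-\Sigma\xi$ as $\lambda\to\infty$, identity (6.1) gives $V\xi\wedge\widetilde\Sigma\xi=0$ for all $\xi$. Together with $0\preceq\widetilde\Sigma\preceq V$, this implies $\widetilde\Sigma=t_0V$ for some $t_0$.

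The jump parts of $H_\ell$ and $\widetilde H_\ell$ are $o(R^2)$. So $t_\ell=t_0$ whenever $V$ does not vanish on $\ell^\perp$. At most one line is left. For that line, all terms of $\widetilde H_\ell$ equal $t_0$ times the corresponding terms of $H_\ell$, and again $t_\ell=t_0$.

Suppose now that $V=0$. Put $h_j(R)=\int_j\min(1,R^2|y|^2)\,m(dy)$ for each charged line $j$, and let $h=\sum_jh_j$. We can write
$$H_\ell=\sum_{j\ne\ell}H_{j\ell},\qquad\widetilde H_\ell=\sum_{j\neq\ell}t_jH_{j\ell},\qquad H_{j\ell}\asymp h_j.$$
Step 1 gives $\sum_{j\ne\ell}(t_j-t_\ell)H_{j\ell}=o(h)$. Choosing $\ell$ with maximal $t_\ell$ shows that $h_j=o(h)$ for every $j$ with $t_j$ below the maximum. Choosing $\ell$ with minimal $t_\ell$ shows the same for every $j$ with $t_j$ above the minimum. If the $t_j$ were not all equal, we would get $h=o(h)$, which is impossible.

In both cases $\widetilde\nu=t_0m$ and $\widetilde\Sigma=t_0V$, where $0<t_0<1$ because $\nu,\widetilde\nu\neq0$. With $c=t_0/(1-t_0)$, the function $\widetilde\psi-c\psi$ is linear. Lemma 6.3 shows that it vanishes. ∎

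### 5.5. Proof of Theorem 4.1

*Step 1: sampling error.* Lemma 7.1 of Belomestny (2011) states that $(Z_j)$ is strictly stationary with $\alpha_Z(j)\le\alpha_T(j)$. Moreover, $\mathrm E|Z_1|^p<\infty$, because $\mathrm E|L_t|^p\le C(1+t)^p$. Davydov's (1968) inequality bounds the covariance of two variables at lag $j$ by $C\alpha_Z(j)^{1-2/p}$ times the product of their $L^p$ norms. Applying it to $e^{\mathrm i\xi\cdot Z_j}$ and $Z_je^{\mathrm i\xi\cdot Z_j}$ gives $\mathrm E\|\widehat\phi-\phi_\theta\|^2\le C/n$. By the definition of $\widehat\theta$,
$$\mathrm E\|\phi_{\widehat\theta}-\phi_\theta\|^2\le C/n.\tag{5.6}$$

*Step 2: compactness.* By tightness and uniform integrability, every sequence in $\Theta$ has a subsequence converging to some $\theta'\in\Theta$ in the following sense. The matrices converge, the laws of the clocks converge weakly, and the exponents $\psi_k$ converge locally uniformly with their first two derivatives. The characteristic functions then converge pointwise.

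If they also converge to $\phi_\theta$ in norm, then $\phi_{\theta'}=\phi_\theta$. By Theorem 2.1, $\theta'$ and $\theta$ give the same laws of $L_1$ and $T$. Together with (5.6), this proves (i).

*Step 3: stability.* For (ii), it suffices to prove that
$$\varrho(A',A)\le C\|\phi_{\theta'}-\phi_\theta\|\qquad\text{for all }\theta'\in\Theta.\tag{5.7}$$
Suppose that this fails. Then there are $\theta_i\in\Theta$ with $\varrho(A_i,A)>i\,\|\phi_{\theta_i}-\phi_\theta\|$. Since $\varrho$ is bounded, the norms tend to zero. By Step 2 and Corollary 2.2, we may assume that $\theta_i\to\theta$, after passing to a subsequence, relabelling the sources and changing their signs.

In the variables $u=A^\top\xi$, the exponents corresponding to $\theta$ and $\theta_i$ are
$$\psi(u)=\sum_k\psi_k(u_k),\qquad\psi^{(i)}(u)=\sum_k\chi_k\Big(u_k+\sum_{j\ne k}b_{kj}u_j\Big).$$
Here $\chi_k$ and $b_{kj}$ depend on $i$. We have $\chi_k\to\psi_k$ locally in $C^2$, and $\varepsilon_i=\max|b_{kj}|\to0$. The columns have unit length, so $\varrho(A_i,A)\le C\varepsilon_i$. Therefore $\varepsilon_i>0$ and $\|\phi_{\theta_i}-\phi_\theta\|=o(\varepsilon_i)$. Along a further subsequence, all the ratios $b_{kj}/\varepsilon_i$ converge. Choose $k\ne l$ such that the limits $b$ of $b_{kl}/\varepsilon_i$ and $b'$ of $b_{lk}/\varepsilon_i$ are not both zero.

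Put $P_j=\psi_j'$. Uniformly over $\Theta$, we have $|G'(z)-1|\le|z|\,\mathrm ET^2\le C|z|$. We can thus choose $r>0$ such that the factors $G'$ in $\nabla\phi_\theta$ and $\nabla\phi_{\theta_i}$ are bounded away from zero on $[-r,r]^d$. Since $P_j'(0)\neq0$, we may also assume that $P_j(x)\ne0$ for $0<|x|\le r$.

The function $\partial_k\phi_\theta\,\partial_l\phi_{\theta_i}-\partial_l\phi_\theta\,\partial_k\phi_{\theta_i}$ has norm $o(\varepsilon_i)$ in $L^2([-r,r]^d)$. Hence, for every set $B=\{x:r'\le|x|\le r\}$ with $0<r'<r$,
$$\frac{\partial_k\psi^{(i)}}{P_k(u_k)}-\frac{\partial_l\psi^{(i)}}{P_l(u_l)}=o(\varepsilon_i)\qquad\text{in }L^2(B^d).\tag{5.8}$$
Taylor's formula gives, uniformly on $B^d$,
$$\partial_k\psi^{(i)}=\chi_k'(u_k)+P_k'(u_k)\sum_{j\ne k}b_{kj}u_j+\sum_{j\ne k}b_{jk}P_j(u_j)+o(\varepsilon_i),$$
and similarly for $l$.

Apply to (5.8) the bounded operator that subtracts first the mean in $u_k$ and then the mean in $u_l$. It annihilates every term that does not depend on both variables. Divide by $\varepsilon_i$, let $i\to\infty$, and then let $r'\to0$. With $(u,v,P,Q)$ standing for $(u_k,u_l,P_k,P_l)$, we find that the function (6.3) is a sum of a function of $u$ and a function of $v$. Lemma 6.4 gives $b=b'=0$, a contradiction. This proves (5.7). ∎

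## 6. Auxiliary results

### 6.1. Laplace transforms

**Lemma 6.1.** *Let $c>0$ and $\beta\in\mathbb C$. Suppose that $\widetilde G(cz+\beta)=G(z)$ on an uncountable subset of $\{\operatorname{Re}z<0,\ \operatorname{Re}(cz+\beta)<0\}$. Then $T\overset d=c\widetilde T$, and $e^{\beta t}=1$ on the support of $\widetilde T$.*

*Proof.* The identity extends to the whole half-plane in question. By uniqueness of Laplace transforms, the law of $T$ is the image of the complex measure $e^{\beta t}\,\mathbb P(\widetilde T\in dt)$ under $t\mapsto ct$. Hence $e^{\beta t}>0$ on the support of $\widetilde T$, and $\mathrm E\,e^{\widetilde T\operatorname{Re}\beta}=1$. Since $\mathbb P(\widetilde T>0)>0$, this forces $\operatorname{Re}\beta=0$, and both assertions follow. ∎

### 6.2. Finite differences

The following operator is the usual tool in proofs of the Darmois–Skitovich theorem [see Kagan, Linnik and Rao (1973)]. We take it in symmetric form to preserve positivity.

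Consider finitely many lines in $\mathbb R^d$, one of which is $\ell$. Choose vectors $\zeta_1,\dots,\zeta_q$, $q\ge2$, none orthogonal to $\ell$, such that each of the other lines is orthogonal to some $\zeta_i$. Let $D_h$ be the composition of the operators
$$f\mapsto2f-f(\cdot+h\zeta_i)-f(\cdot-h\zeta_i),\qquad i=1,\dots,q,$$
and put $W(y)=\prod_i(2-2\cos\zeta_i\cdot y)$.

**Lemma 6.2.** *Let $\nu$ be concentrated on these lines. Then, for every $\xi\perp\ell$,*
$$D_h\psi(\xi)=\int_\ell W(hy)\,\nu(dy)=:I(h).$$
*Moreover, $\nu(\ell\cap\{|y|>1/h\})\le C\sup_{0<h'\le h}I(h')$. If $I$ vanishes near zero, then $\nu(\ell)=0$.*

*Proof.* The operator $D_h$ annihilates quadratic polynomials and multiplies $e^{\mathrm i\xi\cdot y}$ by $W(hy)$. Since $W$ vanishes on the other lines, the formula follows.

On $\ell$, the function $W$ is a nonzero, nonnegative trigonometric polynomial. Its average over a segment from $0$ to $y\neq0$ is positive, and it tends to a positive limit as $|y|\to\infty$. Averaging $I$ over $(0,h)$ gives the other two claims. ∎

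### 6.3. An identity without the clock

Identity (6.1) below is a coordinate-free form of the ratio identity used in Section 3.1 of Belomestny (2011).

**Lemma 6.3.** *Let $L$ and $\widetilde L$ be full planar Lévy processes with finite first moments that satisfy* (2.2)*. Then*
$$\nabla\psi\wedge\nabla\widetilde\psi=0\qquad\text{on }\mathbb R^2.\tag{6.1}$$
*If $f\in C_c^\infty(\mathbb R^2\setminus\{0\})$ vanishes on the supports of $\nu$ and $\widetilde\nu$, then*
$$\iint(y\wedge y')f(y+y')\,\nu(dy)\widetilde\nu(dy')+\int y\wedge\widetilde\Sigma\nabla f(y)\,\nu(dy)-\int y\wedge\Sigma\nabla f(y)\,\widetilde\nu(dy)=0.\tag{6.2}$$
*Finally, if $\widetilde\psi-c\psi$ is linear for some real $c$, then it vanishes.*

*Proof.* Both exponents are continuously differentiable. Outside a discrete set, $G'(\psi)\nabla\psi=\widetilde G'(\widetilde\psi)\nabla\widetilde\psi$, and so $G'(\psi)\,\nabla\psi\wedge\nabla\widetilde\psi=0$. If (6.1) failed, it would fail on a disc on which $G'(\psi)=0$. Then $\psi$ would be constant on that disc, which is a contradiction.

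Next,
$$-\mathrm i\nabla\psi(\xi)=\mathrm EL_1+\mathrm i\Sigma\xi+\int y\,(e^{\mathrm i\xi\cdot y}-1)\,\nu(dy),$$
and the integral of the absolute value of the integrand is $O(1+|\xi|)$. Write $f(y)=\int e^{\mathrm i\xi\cdot y}\widehat f(\xi)\,d\xi$, multiply (6.1) by $\widehat f$, and integrate using Fubini's theorem. The product of the two jump parts gives
$$\iint(y\wedge y')\big[f(y+y')-f(y)-f(y')+f(0)\big]\nu(dy)\widetilde\nu(dy').$$
The products of a jump part with a Gaussian part give the last two terms of (6.2). All other terms involve only the values of $f$ on the two supports, or its derivatives at the origin, and hence vanish.

If $\widetilde\psi-c\psi=\mathrm i\vartheta\cdot\xi$ with $\vartheta\ne0$, then (6.1) gives $\nabla\psi\wedge\vartheta=0$. So $\psi$ vanishes on the line $\vartheta^\perp$, contradicting fullness. ∎

### 6.4. The linearized equation

**Lemma 6.4.** *Let $P$ and $Q$ be the derivatives of the exponents of two real Lévy processes with finite positive variances, not both Gaussian. Suppose that $P$ and $Q$ do not vanish on $J=[-r,r]\setminus\{0\}$. Let $b,b'\in\mathbb R$, and suppose that*
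$$b\Big(v\,\frac{P'(u)}{P(u)}-\frac{P(u)}{Q(v)}\Big)-b'\Big(u\,\frac{Q'(v)}{Q(v)}-\frac{Q(v)}{P(u)}\Big)\tag{6.3}$$
*is a sum of a function of $u$ and a function of $v$ on $J^2$. Then $b=b'=0$.*

*Proof.* We work with functions on $J$ modulo constants and write $\equiv$ for equality in this quotient. Put $\mathsf p=P'/P$ and $\mathsf q=Q'/Q$. The hypothesis says that
$$b\,\mathsf p\otimes v-b'\,u\otimes\mathsf q=b\,P\otimes Q^{-1}-b'\,P^{-1}\otimes Q.\tag{6.4}$$
As $P$ takes infinitely many values, $P$ and $P^{-1}$ are linearly independent modulo constants. The same holds for $Q$ and $Q^{-1}$.

Suppose that $(b,b')\neq0$. We claim that, after possibly exchanging the two processes, there is $\gamma\neq0$ such that
$$Q^{-1}\equiv-\gamma v,\qquad\mathsf p\equiv-\gamma P.\tag{6.5}$$
If one coefficient vanishes, we may assume that it is $b'$, and (6.5) is immediate from (6.4).

If neither vanishes, we may assume that $Q$ belongs to a non-Gaussian process. The right side of (6.4) has rank two, so
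$$v\equiv\alpha Q+\beta Q^{-1},\qquad\mathsf q=\gamma Q+\delta Q^{-1}+\kappa$$
for some constants. Differentiating the first relation gives
$$(\alpha Q-\beta Q^{-1})(\gamma Q+\delta Q^{-1}+\kappa)=1,$$
which must be an identity of Laurent polynomials in $Q$. If $\alpha\ne0$, comparing coefficients gives $\beta=0$. Then $Q$ is affine near zero, the fourth cumulant vanishes, and the process is Gaussian. So $\alpha=0$, which gives $\delta=\kappa=0$ and $\beta\gamma=-1$. Substituting in (6.4) and comparing the coefficients of $Q^{-1}$ proves (6.5).

By the first relation in (6.5), $Q(0)\ne0$ and $\gamma=Q'(0)/Q(0)^2$. Since $Q'(0)<0$ and $Q(0)$ is purely imaginary, $\gamma>0$.

By the second relation, $P'=\lambda P-\gamma P^2$ on $[-r,r]$ for some constant $\lambda$. Thus $P$ is smooth near zero, the corresponding process has finite cumulants $\kappa_j$, and
$$P'P'''-(P'')^2=-2\gamma(P')^3.$$
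At the origin this reads $\kappa_3^2-\kappa_2\kappa_4=2\gamma\kappa_2^3>0$. But the Cauchy–Schwarz inequality for the Lévy measure gives $\kappa_3^2\le\kappa_2\kappa_4$. This contradiction completes the proof. ∎
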